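\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\NI}{\noindent}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\eps}{\epsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}
\centerline{\bf Optimal Estimation of Linear Multiplier for SDEs}
\centerline{\bf with Arbitrary Adapted Volatility: A Fourth-Root Law}
\vsp
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\NI{\bf Abstract:} A solution of the equation
$$dX_t=\theta(t)X_t\,dt+\eps\,\sigma(t,X_t,Y_t)\,dW_t$$
is observed, and all that is known about $Y$ is that it is continuous and adapted. We determine how well $\theta(t_0)$ can be estimated, relative to the minimax error that would apply if the realized volatility path had been fixed in advance. Let $\theta$ have H\"older smoothness $\beta$, and let the logarithm of the relative volatility $|\sigma/X|$ be bounded by $N$ in absolute value. The best possible ratio of the two errors is of order $(\log N)^{1/2}$ for $\beta\le1$ and of order $(N\log N)^{1/4}$ for $\beta>1$. A single estimator attains these bounds for all volatilities, and it comes with a non-asymptotic confidence interval. For a polynomial multiplier the same method is strongly consistent under roughly the square root of the Lai--Wei eigenvalue condition. This exponent cannot be improved, and the likelihood estimator does not attain it.
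\vsp
\NI{\bf Keywords:} Linear multiplier; Generalized stochastic volatility; Random rate; Minimax lower bound; Lai--Wei condition.
\vsp
\NI{\bf Mathematics Subject Classification:} Primary 62G05; Secondary 62C20, 62M05.

\section{Introduction}
The problem considered here is the recovery of the linear multiplier $\theta(\cdot)$ from one path of a process $X$ with
\begin{equation}\label{sde}
dX_t=\theta(t)X_t\,dt+\eps\,\sigma(t,X_t,Y_t)\,dW_t,\qquad X_0=x_0\ne0,\quad 0\le t\le1,
\end{equation}
where $W$ is a standard Brownian motion and $Y$ is not observed. Volatility coefficients of this form go back to Hull and White (1987) and Heston (1993). Kutoyants (1994) treated the case $\sigma\equiv1$. Khlifa et al.\ (2018) allowed $Y$ to be any continuous adapted process and estimated a constant drift parameter. Prakasa Rao (2024) posed the nonparametric problem in this generality and studied kernel estimators as $\eps\to0$. His risk bounds use only an upper bound on $\sigma$, so they do not reflect the information contained in periods of low volatility.

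If the noise level is a non-random function of time, the minimax error is given by a modulus of continuity (Donoho (1994)). The difficulty with \eqref{sde} is that the volatility can react to the past noise. Upper bounds with random rates were proved by Spokoiny (2000) for locally linear drift estimators, on events where the local design is regular. Delattre and Ga\"\i ffas (2011) obtained such bounds for regression with martingale errors and smoothness at most one; their Remark 7 leaves higher smoothness open. Higher smoothness requires fitting several coefficients with adapted weights. For this the classical tool is the bound of Lai and Wei (1982), by which the least squares error, measured in the information norm, is $O(\sqrt{\log\lmax})$. Here $\lmax$ is the largest eigenvalue of the information matrix. They also gave an example in which this loss occurs. Further lower bounds for adaptively chosen regressors are in Khamaru et al.\ (2021), Lattimore (2023) and Chen et al.\ (2026).

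We find the exact order of the loss for \eqref{sde}, for every smoothness. The role of $\log\lmax$ is played by the range $N$ of the log-volatility. The loss jumps at $\beta=1$, but only to $(N\log N)^{1/4}$ and not to $N^{1/2}$. The reason is that the regressor is time, which moves in one direction. A wrong multiplier therefore shifts a long run of standardized residuals with the same sign. For $\psi(y)=y|y|$ we have
\begin{equation}\label{psi}
\psi(y+a)-\psi(y)=\int_y^{y+a}2|u|\,du\ge a^2/2,\qquad a\ge0 .
\end{equation}
So a sum of $N$ values of $\psi$ detects such shifts as soon as their total square exceeds its fluctuation $\sqrt N$, however they depend on the noise. (A fourth root of the dimension arises in a different adaptive problem, on contextual bandits, in Jin (2026).)
\vsp
By a {\it model} we mean a triple $(\theta,\sigma,Y)$ together with a solution $X$ of \eqref{sde}, where $\sigma$ is continuous and $Y$ is continuous and adapted to the filtration of $W$. The statistician knows neither $\sigma$ nor the law of $Y$, and both may depend on $\eps$. Our upper bounds hold equally in any filtration for which $W$ is a Brownian motion. Our lower bounds use $\sigma$ equal to $x$ times a bounded function of $(t,y)$, so they satisfy the growth and Lipschitz conditions of Khlifa et al.\ (2018) and Prakasa Rao (2024).

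Fix $t_0\in[0,1]$ and $\beta,L>0$, and let $k=\lceil\beta\rceil-1$. Let $\Theta_\beta(L)$ be the class of functions on $[0,1]$ with
$$|f^{(k)}(t)-f^{(k)}(s)|\le L|t-s|^{\beta-k}.$$
The letters $c,C$ stand for positive constants which depend only on $\beta$ and may change between occurrences. Write $\sigma_t=\sigma(t,X_t,Y_t)$ and define the {\it information rate}
$$m_t=\frac{X_t^2}{\eps^2\sigma_t^2}\in(0,\infty]$$
before the first zero of $X$, with $m_t=0$ from that time on. It is observable, because $\eps^2\sigma_t^2$ is the derivative of the quadratic variation of $X$. Put $\|f\|_m^2=\int f^2m\,dt$ and
$$\omega(m)=\sup\{|f(t_0)|:\ f\in\Theta_\beta(L),\ \|f\|_m\le1\}.$$
The following standard lemma explains why $\omega(m)$ is the benchmark.
\vsp
\NI{\bf Lemma 1.1:} {\it Let $m$ be a non-random positive continuous function and let $\sigma(t,x,y)=x/(\eps\sqrt{m_t})$. Every estimator $\hat\theta$ satisfies
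$$\sup_{\theta\in\Theta_\beta(L)}P\big(|\hat\theta-\theta(t_0)|\ge\omega(m)/3\big)\ge0.3.$$}
\NI{\bf Proof:} Observing $X$ is equivalent to observing $Z=\int dX/X$, and $dZ=\theta\,dt+m^{-1/2}dW$. Call its law $G_{m,\theta}$. By the Cameron--Martin formula,
\begin{equation}\label{cm}
\frac{dG_{m,f}}{dG_{m,0}}=\exp\Big(\int fm\,dZ-\tfrac12\|f\|_m^2\Big),\qquad d_{TV}(G_{m,f},G_{m,g})\le0.4\,\|f-g\|_m .
\end{equation}
Take $f\in\Theta_\beta(L)$ with $\|f\|_m\le1$ and $|f(t_0)|>2\omega(m)/3$. Every test between $\theta=f/2$ and $\theta=-f/2$ has an error probability of at least $0.3$. \hfill$\Box$

\section{Main Results}
For integers $N\ge3$ and $0<\delta\le1/2$ define
$$\Gamma^2(N,\delta)=\begin{cases}\log(N/\delta),&\beta\le1,\\ \sqrt{N\log(N/\delta)}+\log(N/\delta),&\beta>1.\end{cases}$$
For fixed $\delta$, $\Gamma(N,\delta)$ has the order of
$$\Gamma_N=(\log N)^{1/2}\quad(\beta\le1),\qquad \Gamma_N=(N\log N)^{1/4}\quad(\beta>1).$$

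The estimator is obtained by inverting tests on residuals, as in Davies and Kovac (2001). The tests use blocks of prescribed information, as in sequential estimation (Liptser and Shiryaev (2001), Chapter 17), and predictable weights, as in online debiasing (Khamaru et al.\ (2021)).
\vsp
\NI{\bf The test.} Suppose that we observe a random measure $\mu$ on $[0,1]$ and a process
\begin{equation}\label{U}
U_t=\int_0^t\theta\,d\mu+M_t,\qquad\langle M\rangle_t=\mu[0,t],
\end{equation}
where $M$ is a continuous local martingale. The test has parameters $(r,N,\delta)$ with $r>0$. Let
$$\phi(t)=(1,t,\dots,t^k)^\top,\qquad V_t=\int_0^t\phi\phi^\top d\mu,\qquad\eta=\frac1{2k+2}.$$
For $i,j\ge0$, with $\inf\emptyset=\infty$, define
\begin{gather*}
S_i=\inf\{t:\det(I+V_t/r)\ge(1+\eta)^i\},\qquad w_i(t)=\big(1+e^N(t-S_i)\big)^k,\\
T_{ij}=\inf\Big\{t\ge S_i:\int_{S_i}^tw_i^2\,d\mu\ge2^jr\Big\}.
\end{gather*}
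The standardized residuals of a function $f$ are
$$\xi_{ij}(f)=(2^{j-1}r)^{-1/2}\int_{T_{i,j-1}}^{T_{ij}}w_i\,(dU-f\,d\mu),\qquad j\ge1,\quad T_{ij}<\infty.$$
Let $n=4(k+1)^2N$ and $\rho=\log(4n/\delta)$. For $k\ge1$, we say that $f$ is {\it accepted at time $t$} if
\begin{equation}\label{test}
\Big|\sum_{l=1}^j\psi(\xi_{il}(f))\Big|\le4(\sqrt{n\rho}+\rho)\quad\text{for all }i,j\le n\text{ with }T_{ij}\le t.
\end{equation}
For $k=0$ we require instead that $|\xi_{0j}(f)|\le\sqrt{2\rho}$ for all $1\le j\le n$ with $T_{0j}\le t$. On any other compact interval the test is defined through the increasing affine map onto $[0,1]$. If no time is mentioned, the right endpoint is meant.
\vsp
\NI{\bf The estimator.} Since $\sigma_t$ may vanish, we truncate the information rate. Put $m^N=\min(m,\eps^{-2}e^N)$ and $d\mu_N=m^Ndt$. Let $W'$ be an independent Brownian motion supplied by the statistician. The process given by
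$$dU^N_t=m^N_tX_t^{-1}dX_t+\big[m_t^N(1-m_t^N/m_t)\big]^{1/2}dW'_t,$$
stopped at the first zero of $X$, has the form \eqref{U} with $\mu=\mu_N$. It can be computed path by path without knowing the model (Karandikar (1995)). Let
$$h_\eps=(\eps/L)^{2/(2\beta+1)},\qquad h_\ell=e^\ell h_\eps,\qquad B_\ell=[t_0-h_\ell,t_0+h_\ell]\cap[0,1].$$
For each $N\ge3$ and $\ell\in\mathbb Z$, apply the test to $U^N$ on $B_\ell$ with the parameters
\begin{equation}\label{par}
(r,N',\delta')=\Big(\eps^{-2}|B_\ell|e^{-\kappa N},\ (\kappa+1)N,\ \frac{\delta}{N^2(|\ell|+2)^2}\Big).
\end{equation}
The integer $\kappa=\kappa(k)$ is fixed in the proof. Let $\mathcal I$ be the smallest closed interval containing $f(t_0)$ for every $f\in\Theta_\beta(L)$ accepted by all these tests. Its endpoints are measurable, since acceptance is a closed condition and $\Theta_\beta(L)$ is $\sigma$-compact in the uniform norm. The estimator $\hat\theta$ is the midpoint of $\mathcal I$, and is zero if $\mathcal I$ is empty or unbounded.
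\vsp
\NI{\bf Theorem 2.1:} {\it Let $0<\eps\le L$ and $0<\delta\le1/2$. In every model with $\theta\in\Theta_\beta(L)$ we have $P(\theta(t_0)\in\mathcal I)\ge1-\delta$. Moreover, almost surely, for every $N\ge3$ such that $\inf_t\eps^2m_t\ge e^{-N}$,
$$\mathrm{length}(\mathcal I)\le C\,\Gamma(N,\delta)\,\omega(m^N).$$
Consequently, with probability at least $1-\delta$,
$$|\hat\theta-\theta(t_0)|\le C\,\Gamma(N,\delta)\,\omega(m)\quad\text{for all }N\ge\max\big(3,\ \sup_t|\log(\eps^2m_t)|\big).$$}

\NI{\bf Theorem 2.2:} {\it Let $t_0>0$ and $\sigma(t,x,y)=xe^{-|y|/2}$, so that $\eps^2m_t=e^{|Y_t|}$. There are $c>0$ and $N_0=N_0(\beta,t_0)$ with the following property. For all $N\ge N_0$, all $0<\eps\le L$ and every estimator $\theta^*$, possibly randomized, there is a model with $\theta\in\Theta_\beta(L)$, $|\theta|\le L$ and $0\le Y\le N$ in which
$$P\big(|\theta^*-\theta(t_0)|>c\,\Gamma_N\,\omega(m)\big)\ge1/4 .$$}

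\NI{\bf Remarks 2.1:} (i) For any fixed $\delta<1/4$ the two theorems match. Thus $\Gamma_N$ is the exact order of the price paid for adapted volatility. The estimator does not need to know $N$. It does use $\beta$ and $L$, and we make no claim about its computational cost.

(ii) Suppose, as in Prakasa Rao (2024), that $|\theta|\le L$ and that $\sigma$ is fixed and grows at most linearly in $x$. By Lemma 1.1 of that paper, $X$ converges uniformly in probability to $x_0\exp\int_0^t\theta$ as $\eps\to0$. So a fixed $N$ satisfies $\inf\eps^2m_t\ge e^{-N}$ with probability tending to one. Since $\omega(\eps^{-2})\asymp Lh_\eps^\beta$, the length of $\mathcal I$ is at most of the classical order $\eps^{2\beta/(2\beta+1)}$, uniformly in $Y$. By our Lemma 1.1 this order cannot be improved when $\sigma=x$. In particular the mean square rate $\eps^{4\beta/(2\beta-1)}$ stated in Theorem 4.1 of that paper cannot hold.

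(iii) The volatility may vanish. Taking $N=\lceil A\log(1/\eps)\rceil$ for any fixed $A>0$ shows that the error is within a factor of order $(\log\frac1\eps\,\log\log\frac1\eps)^{1/4}$ of $\omega(\min(m,\eps^{-2-A}))$. Thus the estimator makes use of zeros of the volatility at or near $t_0$ without any assumption on their form.

\section{Proofs of Theorems}
We begin with three lemmas for the upper bound. The first two concern the test in the setting \eqref{U}.
\vsp
\NI{\bf Lemma 3.1:} {\it With probability at least $1-\delta$, the function $\theta$ is accepted at all times.}
\vsp
\NI{\bf Proof:} Fix $i$. By (A1) of the Appendix, $\int_{S_i}^tw_i\,dM$ is a Brownian motion evaluated at $\int_{S_i}^tw_i^2d\mu$. So the variables $\xi_{ij}(\theta)$ with $T_{ij}<\infty$ form an initial segment of an i.i.d.\ standard normal sequence. For $k=0$ the rejection probability is therefore at most $2ne^{-\rho}\le\delta$. For a standard normal $\xi$ and $|s|\le1/4$,
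$$Ee^{s\psi(\xi)}=\tfrac12\big[(1-2s)^{-1/2}+(1+2s)^{-1/2}\big]\le e^{2s^2}.$$
Doob's inequality with $s=\pm\min(1/4,\sqrt{\rho/n})$ shows that \eqref{test} fails for a given $i$ with probability at most $2e^{-\rho}$. Finally $2(n+1)e^{-\rho}\le\delta$. \hfill$\Box$
\vsp
\NI{\bf Lemma 3.2:} {\it Let $\mu[0,t]\le re^N$, and let $f_1$ and $f_2$ be accepted at time $t$. Suppose that $f_1-f_2=gp$, where $1\le g\le2$ and $p$ is a polynomial of degree at most $k$. Then, with $\|p\|_\infty=\max_{[0,1]}|p|$,
$$\int_0^tp^2d\mu\le C_k\big(\Gamma^2(N,\delta)+r\|p\|_\infty^2\big).$$}
\NI{\bf Proof:} The argument is deterministic, and we may assume $p\not\equiv0$. If $S_i\le t$, then $(1+\eta)^i\le(1+e^N)^{k+1}$ by Hadamard's inequality. If $T_{ij}\le t$, then $2^j\le(1+e^N)^{2k}e^N$. Hence every pair with $T_{ij}\le t$ has $i,j\le n$.

Let $k=0$, so that $p$ is constant. If $T_{01}>t$, then $\mu[0,t]\le2r$. Otherwise take the last $j$ with $T_{0j}\le t$. Then $\mu[0,t]\le2^{j+1}r$ and
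$$|p|(2^{j-1}r)^{1/2}\le|\xi_{0j}(f_1)-\xi_{0j}(f_2)|\le2\sqrt{2\rho}.$$
So $p^2\mu[0,t]\le32\rho$.

Now let $k\ge1$ and $\mathcal E=\int_0^tp^2d\mu$. Cut $[0,t]$ at the real parts of the complex zeros of $p$. This gives at most $k+1$ intervals. Let $[\tau,\tau']$ be one of them. After exchanging $f_1$ and $f_2$ if necessary, $p\ge0$ on it. Let $i$ be the least index with $S_i\ge\tau$. We split the interval at $S_i$ and $T_{i1}$.

{\it The part before $S_i$.} This is empty if $i=0$. Otherwise let $s=\min(S_i,\tau')$. The eigenvalues of $rI+V_s$ relative to $rI+V_{S_{i-1}}$ are at least $1$, and their product is at most $1+\eta$. Therefore $V_s-V_{S_{i-1}}\le\eta(rI+V_{S_{i-1}})$ as quadratic forms. Evaluating at the coefficient vector of $p$ gives
\begin{equation}\label{p1}
\int_\tau^sp^2d\mu\le\eta\,\mathcal E+Cr\|p\|_\infty^2 .
\end{equation}

{\it The part between $S_i$ and $T_{i1}$.} Since $w_i\ge1$, it has $\mu$-measure at most $2r$. Its contribution to $\mathcal E$ is at most $2r\|p\|_\infty^2$.

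{\it The part after $T_{i1}$.} Suppose $T_{i1}\le\tau'$, and let $j$ be the last index with $T_{ij}\le\tau'$. The functions
$$u_l=(2^{l-1}r)^{-1/2}w_i1_{(T_{i,l-1},T_{il}]},\qquad1\le l\le j,$$
are orthonormal in $L^2(\mu)$, and
$$\xi_{il}(f_2)-\xi_{il}(f_1)=\langle gp,u_l\rangle\ge\langle p,u_l\rangle\ge0.$$
Both functions satisfy \eqref{test}, so \eqref{psi} yields
\begin{equation}\label{proj}
\sum_{l\le j}\langle p,u_l\rangle^2\le16(\sqrt{n\rho}+\rho)\le C\Gamma^2(N,\delta).
\end{equation}
We show that these coefficients control the norm of $p$. Let $c_p$ be its leading coefficient and let $\alpha$ run over its zeros. On $[S_i,\tau']$ put
$$q(s)=|c_p|\prod_{\mathrm{Re}\,\alpha\le\tau}\big(|s-\alpha|+e^{-N}\big)\prod_{\mathrm{Re}\,\alpha\ge\tau'}|s-\alpha| .$$
Some $s_0\in[0,1]$ has distance at least $\eta$ from all the zeros, and then $1+|s-\alpha|\le(1+2/\eta)|s_0-\alpha|$. Hence
$$0\le q(s)-p(s)\le ke^{-N}|c_p|\prod_\alpha(1+|s-\alpha|)\le Ce^{-N}\|p\|_\infty .$$
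By Bessel's inequality, \eqref{proj} and $\mu[0,t]\le re^N$,
$$\sum_{l\le j}\langle q,u_l\rangle^2\le C\big(\Gamma^2(N,\delta)+r\|p\|_\infty^2\big).$$

Each factor of the first product in $q$ is $1$-Lipschitz and is at least $s-S_i+e^{-N}$, so its ratio to $s-S_i+e^{-N}$ is non-increasing. The factors of the second product are non-increasing. As there are at most $k$ factors, $R=q/w_i$ is non-increasing on $[S_i,\tau']$. It follows that $\langle q,u_l\rangle\ge R(T_{il})(2^{l-1}r)^{1/2}$, and so
$$\int_{T_{il}}^{\min(T_{i,l+1},\tau')}q^2d\mu\le R(T_{il})^2\,2^lr\le2\langle q,u_l\rangle^2 .$$
Summing over $l\le j$ and using $0\le p\le q$, we get
\begin{equation}\label{p3}
\int_{T_{i1}}^{\tau'}p^2d\mu\le C\big(\Gamma^2(N,\delta)+r\|p\|_\infty^2\big).
\end{equation}

Add the three contributions over all the intervals. The terms $\eta\mathcal E$ in \eqref{p1} sum to at most $\mathcal E/2$ and can be moved to the left side. \hfill$\Box$
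\vsp
The next lemma allows Lemma 3.2 to be applied to smooth functions. A Taylor approximation would not suffice, because its additive remainder need not be small compared with the noise where $m$ is large.
\vsp
\NI{\bf Lemma 3.3:} {\it Let $f\in C^d$ on a compact interval, with $1\le f^{(d)}/a\le2$ for a constant $a\ne0$. Then $f=gp$, where $1\le g\le2$ and $p$ is a real polynomial of degree $d$ with leading coefficient $a/d!$.}
\vsp
\NI{\bf Proof:} Normalize so that $a=d!$, and extend $f$ to $\mathbb R$ with the same bounds on $f^{(d)}$. We use induction on $d$, the case $d=0$ being trivial. If $f(\alpha)=0$ for a real $\alpha$, then $f(t)=(t-\alpha)f_1(t)$ with
$$f_1^{(d-1)}(t)=\int_0^1s^{d-1}f^{(d)}(\alpha+s(t-\alpha))\,ds\in[(d-1)!,\,2(d-1)!],$$
and the induction hypothesis applies to $f_1$. If $f$ has no real zero, then $d$ is even and $f$ attains a positive minimum $v$. By the first case $f-v=g_1p_1$, and $p_1\ge0$. Thus $p_1+v\le f\le2(p_1+v)$. \hfill$\Box$
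\vsp
From now on $\chi$ is a fixed smooth function with $0\le\chi\le1$, equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $(-1/2,1/2)$. We also need the following consequence of Taylor's formula. If $f\in\Theta_\beta(2L)$ and $|f^{(j)}(t_0)|\le CLH^{\beta-j}$ for all $j\le k$, then
\begin{equation}\label{tay}
|f^{(j)}(t)-f^{(j)}(t_0)|\le CLH^{\beta-j}\big(|t-t_0|/H\big)^{\beta-k},\qquad|t-t_0|\le H,\ j\le k.
\end{equation}

\NI{\bf Proof of Theorem 2.1:} The levels $\delta'$ in \eqref{par} sum to less than $\delta$. The coverage statement therefore follows from Lemma 3.1.

Fix $N$ with $\eps^2m\ge e^{-N}$. Let $f=f_1-f_2$, where $f_1,f_2\in\Theta_\beta(L)$ pass all the tests. We must bound $|f(t_0)|$, which we may assume to be positive. Put
$$H=\max_{0\le j\le k}\big(|f^{(j)}(t_0)|/L\big)^{1/(\beta-j)},$$
and let the maximum be attained at $j=d$. By \eqref{tay} there is $c_0=c_0(\beta)\in(0,1)$ such that $f^{(d)}(t)/f^{(d)}(t_0)\in[2/3,4/3]$ for $|t-t_0|\le c_0H$. Let $\ell$ be the largest integer with $h_\ell\le\min(c_0H,e)$, and write $B=B_\ell$. Then $h_\ell/e\le|B|\le2h_\ell$. If $h_\ell\ge1$ then $B=[0,1]$, and if $h_\ell<1$ then $H\le Ch_\ell$.

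By Lemma 3.3, $f=gp$ on $B$, where $p$ has degree $d$ and a leading coefficient of modulus at least $cLH^{\beta-d}$. Hence $\max_B|p|\ge cLh_\ell^\beta$. By (A2),
\begin{equation}\label{nik}
\int_Bp^2d\mu_N\ge(k+1)^{-2}\eps^{-2}e^{-N}|B|\max_Bp^2 .
\end{equation}
Since $\mu_N(B)\le re^{N'}$, Lemma 3.2 applies on $B$. Choose $\kappa\ge2$ with $C_k(k+1)^2e^{1-\kappa}\le1/2$. By \eqref{nik}, the term $C_kr\max_Bp^2$ in that lemma is then at most half of the left side. Write $\mathcal E=\int_Bf^2d\mu_N$ and recall that $L^2h_\eps^{2\beta+1}=\eps^2$. We obtain
\begin{equation}\label{two}
c\,e^{(2\beta+1)\ell-N}\le\mathcal E\le C\,\Gamma^2(N',\delta').
\end{equation}
The right side is at most $C(N+\log(1/\delta)+\log(|\ell|+2))$, so \eqref{two} forces $\ell\le C(N+\log(1/\delta))$.

If $\ell\ge-N$, it follows that $\log(N'/\delta')\le C\log(N/\delta)$, and hence $\mathcal E\le C\Gamma^2(N,\delta)$. If $\ell<-N$, then $h_\ell<1$, so $|f|\le CLh_\ell^\beta$ on $B$ and $\mathcal E\le Ce^{(2\beta+1)\ell+N}\le C$. In both cases $\mathcal E\le C\Gamma^2(N,\delta)$.

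Let $\tilde f=f$ if $h_\ell\ge1$, and $\tilde f(t)=f(t)\chi((t-t_0)/h_\ell)$ otherwise. In the second case $|f^{(j)}|\le CLh_\ell^{\beta-j}$ on $B$ for $j\le k$, so Leibniz' rule gives $\tilde f\in\Theta_\beta(CL)$. In both cases $\tilde f(t_0)=f(t_0)$ and $\|\tilde f\|^2_{m^N}\le\mathcal E$. Since $\Gamma(N,\delta)\ge1$, the function $\tilde f/(C\Gamma(N,\delta))$ is admissible in the definition of $\omega(m^N)$. Therefore $|f(t_0)|\le C\Gamma(N,\delta)\,\omega(m^N)$. The last assertion of the theorem is the case $m^N=m$. \hfill$\Box$
\vsp
The lower bound rests on a Gaussian sequence in which feedback imitates a shift. Let $0<p_j\le1/2$ for $1\le j\le n$. Let $v^j\in\mathbb R^n$ have coordinates $v^j_i=2^{i-j}1_{\{i\le j\}}$. For $y\in\mathbb R^n$ and $z\in\{0,1\}^n$ put
$$a(z)=\sum_jz_jv^j,\qquad D_j=e^{-\langle v^j,y\rangle-|v^j|^2/2},\qquad\pi_j=\frac{p_jD_j}{1-p_j+p_jD_j}.$$
Note that $\pi_j$ depends only on $y_1,\dots,y_j$. Define two laws of $(y,z)$.
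\begin{itemize}
\item Under $Q_0$, $y\sim N(0,I)$ and, given $y$, the $z_j$ are independent Bernoulli$(\pi_j)$.
\item Under $Q_1$, the $z_j$ are independent Bernoulli$(p_j)$ and, given $z$, $y\sim N(-a(z),I)$.
\end{itemize}

\NI{\bf Lemma 3.4:} {\it The Kullback--Leibler divergence satisfies $\mathcal K(Q_1,Q_0)\le C\sum_jp_j^2$ with an absolute constant $C$.}
\vsp
\NI{\bf Proof:} The likelihood ratio $\Lambda=dQ_1/dQ_0$ is
\begin{align*}
\Lambda&=e^{-\langle a,y\rangle-|a|^2/2}\prod_jD_j^{-z_j}(1-p_j+p_jD_j)\\
&=\exp\Big(-\sum_{i<j}z_iz_j\langle v^i,v^j\rangle\Big)\prod_j\big(1+p_j(D_j-1)\big).
\end{align*}
Here $0\le\langle v^i,v^j\rangle\le\frac43\,2^{-|i-j|}$. So $\log\Lambda\le\sum_jp_j(D_j-1)$, and
$$E_{Q_1}D_j=\prod_i\Big(1+p_i\big(e^{\langle v^i,v^j\rangle}-1\big)\Big)\le1+C\sum_ip_i2^{-|i-j|}.$$
Thus $E_{Q_1}\log\Lambda\le C\sum_{i,j}p_ip_j2^{-|i-j|}\le C\sum_jp_j^2$. \hfill$\Box$
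\vsp
\NI{\bf Proof of Theorem 2.2:} In this proof $n$ is a large integer. We construct continuous adapted processes $m$ with $1\le\eps^2m\le e^{C_1n}$, where $C_1=C_1(\beta)$, and prove the bound with $\Gamma_n$ in place of $\Gamma_N$. The theorem follows with $Y=\log(\eps^2m)$ and $n=\lfloor N/C_1\rfloor$. The observation is equivalent to $Z$, where $dZ=\theta\,dt+m^{-1/2}dW$. The constructions use coin tosses, realized by uniform variables independent of $W$. For fixed values of these variables they are models in our sense, so it suffices to bound the error probability under the mixtures.

A {\it burst of size $s$} on an interval $I$ means that $m$ is the symmetric tent function on $I$ with end values $\eps^{-2}$ and $\int_Im=s^{-2}$. Outside the bursts $m=\eps^{-2}$. The {\it reading} of a burst is $s\int_Im\,dZ$. If $\theta=0$ on $I$, the reading is standard normal and independent of the past.

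There are at most $K=\lfloor\sqrt n\rfloor$ consecutive rounds. Round $\nu$ takes place in $[t_0-H/2,\,t_0-h/2]$, where
$$H=h_\eps e^{-\nu\sqrt n},\qquad h=He^{-\sqrt n}.$$
Every burst below will satisfy $e^{-Cn}\le s/(Lh_\eps^\beta)\le1$ and $e^{-Cn}\le|I|/h_\eps\le1$. This gives the required bounds on $\eps^2m$. The small constant $c_1$ is chosen in Step 3.

{\it Step 1: one round for $\beta>1$.} The round starts with a burst of size $LH^\beta$ on $I_0=[t_0-H/2,\,t_0-H/4]$. Put
$$b=LH^{\beta-1}/n,\qquad s_j=2^{-j-2}bh,\qquad\Delta=8^{-n}h .$$
For $j=1,\dots,n$ there follows a burst of size $s_j$ on $I_j=[\tau_j,\tau_j+\Delta]$, with reading $y_j$, where
$$\tau_1=t_0-h,\qquad\tau_{j+1}=\tau_j+\Delta+z_js_j/b,\qquad z_j\in\{0,1\}.$$
Use Lemma 3.4 with all $p_j$ equal to $p=(c_1\log n/n)^{1/2}$. We say that the round is played {\it with feedback} if $z_j$ is drawn at the end of $I_j$ and equals $1$ with probability $\pi_j$. In that case, for $\theta=0$, the pair $(y,z)$ has law $Q_0$ and is independent of the earlier rounds. Define
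$$f_z(t)=\Big(b(t-\tau_1)-\sum_jz_js_j\Big)\chi\Big(\frac{t-t_0}H\Big),\qquad f_z^\circ=-\sum_{j=1}^ns_ja_j(z)1_{I_j},$$
and note that $s_ja_j(z)=\sum_{i\ge j}z_is_i$. We have $f_z\in\Theta_\beta(CL/n)$, $|f_z|\le LH^\beta/n$ and $f_z(t_0)\ge2d_\nu$, where $d_\nu=bh/4$. On $I_1,\dots,I_n$ we have $|f_z-f_z^\circ|\le bn\Delta$. Adding the contributions of these bursts, of $I_0$ and of the remaining times gives
$$\|f_z-f_z^\circ\|_m^2\le16\,n^316^{-n}+2n^{-2},$$
provided that no later round is played.

Next we bound $\omega(m)$. Suppose that $J=\sum_{j<n}z_j\ge1$, and let $f\in\Theta_\beta(L)$ satisfy $\|f\|_m\le1$. On the middle half of $I_0$ the mean square of $f$ is at most $2L^2H^{2\beta}$. There $f$ differs from its Taylor polynomial at $t_0$ by at most $LH^\beta$. Equivalence of norms on polynomials gives $|f^{(j)}(t_0)|\le CLH^{\beta-j}$ for $j\le k$. By \eqref{tay}, the oscillation of $f'$ on $[t_0-h,t_0]$ is at most $b/n$ for large $n$.

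Choose $u_j\in I_j$ with $f(u_j)^2=s_j^2\int_{I_j}f^2m$. If $z_j=1$ and $j<n$, then $u_{j+1}-u_j\ge s_j/b$. With the minimum taken over $[t_0-h,t_0]$, this gives
\begin{equation}\label{slope}
\frac{\min|f'|^2}{b^2}\le\frac{(f(u_{j+1})-f(u_j))^2}{s_j^2}\le2\int_{I_j\cup I_{j+1}}f^2m .
\end{equation}
Summing over these $j$ yields $\min|f'|\le2b/\sqrt J$. Hence $|f(t_0)|\le s_n+3bh/\sqrt J\le4bh/\sqrt J$. So on the event $G^*=\{J\ge np/2\}$,
\begin{equation}\label{orc}
\omega(m)\le Cd_\nu/\Gamma_n ,
\end{equation}
where $C$ depends on $c_1$. Also $Q_1(G^*)\to1$.

{\it Step 2: one round for $\beta\le1$.} The round consists of one burst of size $s=LH^\beta/n$ on $I_1=[t_0-h,\,t_0-h/2]$, with reading $y$, and there are no variables $z_j$. Put
\begin{gather*}
a=(c_1\log n)^{1/2},\qquad Q_0=N(0,1),\qquad Q_1=N(a,1),\qquad d_\nu=as/2,\\
f_z(t)=as\,\chi((t-t_0)/H),\qquad f_z^\circ=as1_{I_1},
\end{gather*}
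and let $G^*$ be the sure event. Then $f_z\in\Theta_\beta(CaL/n)$, $f_z(t_0)=2d_\nu$, and $\|f_z-f_z^\circ\|_m\le a/n$ if no later round is played. Further $\omega(m)\le s+Lh^\beta\le2s$ for large $n$, so \eqref{orc} holds again.

{\it Step 3: stopping at a misleading round.} In both cases $\mathcal K(Q_1,Q_0)\le Cc_1\log n$. Let $\Lambda=dQ_1/dQ_0$ and $G=G^*\cap\{\Lambda\le K\}$. By (A3) we can fix $c_1$ so small that $Q_1(G)\ge0.9$ for large $n$. Define the following mixtures of models.

Under $P_0$, $\theta=0$ and the rounds are played with feedback. After each round the play stops with probability $K^{-1}\Lambda1_G$, evaluated on that round. Let $R$ be the round at which it stops, with $R=\infty$ if none of the $K$ tosses stops it. Then
$$P_0(R=\infty)=(1-Q_1(G)/K)^K\le e^{-0.9}<0.41.$$

Under $P_\nu$, for $1\le\nu\le K$, exactly $\nu$ rounds are played, the first $\nu-1$ of them with feedback. The variables $z_j$ of round $\nu$ are drawn in advance as independent Bernoulli$(p)$ variables, and $\theta=f_z$. This function vanishes during the earlier rounds. For large $n$ it lies in $\Theta_\beta(L)$ and is bounded by $L$. Let $P_\nu^\circ$ be defined in the same way with $f_z^\circ$ in place of $f_z$. Conditioning on $z$ and on the earlier rounds, we get from \eqref{cm} that $d_{TV}(P_\nu,P_\nu^\circ)=o(1)$ as $n\to\infty$, uniformly in $\nu$, $\eps$ and $L$.

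Under $\bar P_\nu$, $\theta=0$ and exactly $\nu$ rounds are played, all with feedback. Let $\mathbf z$ list the binary variables of these rounds. It determines $m=m(\mathbf z)$. The joint law of $(Z,\mathbf z)$ under $\bar P_\nu$ is $G_{m(\mathbf z),0}(dZ)$ times the product of the factors $\pi_j^{z_j}(1-\pi_j)^{1-z_j}$ over all rounds. Multiply this law by the value of $\Lambda$ in round $\nu$. This replaces $\pi_j$ by $p$ in that round and, by \eqref{cm}, replaces $G_{m(\mathbf z),0}$ by $G_{m(\mathbf z),f_z^\circ}$. Thus $\Lambda\,d\bar P_\nu=dP_\nu^\circ$. For $A_\nu=\{|\theta^*|<d_\nu\}$, with $G^*$ referring to round $\nu$, we conclude that
\begin{equation}\label{chg}
P_0(A_\nu,\,R=\nu)\le\frac1K\int_{A_\nu\cap G^*}\Lambda\,d\bar P_\nu\le\frac{P_\nu(A_\nu\cap G^*)+o(1)}K .
\end{equation}

By \eqref{orc} we can choose $c$ such that $c\,\Gamma_n\omega(m)<d_\nu$ on $G^*$. Let
$$F=\{|\theta^*-\theta(t_0)|>c\,\Gamma_n\omega(m)\},$$
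and let $P^*$ be the supremum of its probability over the models allowed in the theorem. Under $P_\nu$ we have $A_\nu\cap G^*\subset F$, because $\theta(t_0)\ge2d_\nu$. Under $P_0$ we have $F^c\cap\{R=\nu\}\subset A_\nu$. Summing \eqref{chg} over $\nu$ gives
$$1-P^*\le P_0(F^c)\le0.41+P^*+o(1).$$
Hence $P^*>1/4$ for large $n$. \hfill$\Box$

\section{Alternate Estimator for a Polynomial Multiplier}
Now let $\theta$ be a polynomial of degree at most $k$, where $k\ge1$, and identify it with its coefficient vector. Take $\eps=1$, and let \eqref{sde} hold for $t\ge0$. Let $\zeta\le\infty$ be the first zero of $\sigma_tX_t$. We consider estimators based on $\{X_s,\,s\le t\}$ as $t\uparrow\zeta$. This covers both a growing horizon and a volatility that tends to zero. Let $\lmin(t)$ and $\lmax(t)$ be the extreme eigenvalues of $V_t=\int_0^t\phi\phi^\top m\,ds$.

The likelihood estimator, which is also the weighted least squares estimator, is $V_t^{-1}\int_0^t\phi\,m\,dX/X$. The Lai--Wei condition for the consistency of least squares is $\lmin/\log\lmax\to\infty$. The test of Section 2 needs much less.
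\vsp
\NI{\bf Theorem 4.1:} {\it (a) There is an estimator $\tilde\theta_t$ such that in every model, almost surely on $\{\lmin(t)\to\infty\}$,
$$|\tilde\theta_t-\theta|^2=O\Big(\frac{\sqrt{\log\lmax(t)\,\log\log\lmax(t)}}{\lmin(t)}\Big).$$
(b) Let $k=1$ and $0\le\gamma<1/2$. No estimator converges to $\theta$ almost surely on $\{\lmin/(\log\lmax)^\gamma\to\infty\}$ in every model.\\
(c) For $k=1$ there is a model in which $\liminf\lmin/\log\lmax>0$ almost surely and $\tilde\theta_t$ is strongly consistent, but the likelihood estimator is inconsistent.}
\vsp
\NI{\bf Proof of (a):} Change time to $u=t/(1+t)$ and write $\theta(t)=(1+t)^k\vartheta(u)$. The map $\theta\mapsto\vartheta$ is a linear bijection of the polynomials of degree at most $k$. The pair
$$dU=(1+t)^km_t\,dX_t/X_t,\qquad d\mu=(1+t)^{2k}m_t\,dt$$
satisfies \eqref{U} with $\vartheta$ in place of $\theta$. The mass $\mu_t$ accumulated by time $t$ is comparable to $\lmax(t)$.

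Let $N_t=\max(3,\lceil\log\mu_t\rceil)$. Let $\tilde\theta_t$ correspond to a measurably chosen polynomial accepted at the current time by the test with parameters $(1,N_t,N_t^{-2})$, and let it be zero if there is none. For each $N$, apply Lemma 3.1 to the process stopped when $\mu_t$ reaches $e^N$, or at $\zeta$. By the Borel--Cantelli lemma, almost surely on $\{\lmin\to\infty\}$, the true $\vartheta$ is eventually accepted. Lemma 3.2 then gives
$$\lmin(t)|\tilde\theta_t-\theta|^2\le\int_0^t(\tilde\theta_t(s)-\theta(s))^2m_s\,ds\le C\big(\sqrt{N_t\log N_t}+|\tilde\theta_t-\theta|^2\big).$$
The last term is absorbed on the left once $\lmin(t)\ge2C$. \hfill$\Box$
\vsp
\NI{\bf Proof of (b):} We use one infinite round. For $z\in\{0,1\}^{\mathbb N}$ put
$$\tau_1=0,\quad I_j=[\tau_j,\tau_j+8^{-j}],\quad\tau_{j+1}=\tau_j+8^{-j}+z_j2^{-j},\quad\zeta=\lim\tau_j .$$
On $I_j$ let $m$ follow a fixed continuous profile with $m\ge2^{j-1}$, end values $2^{j-1}$ and $2^j$, and integral $4^j$. Between $I_j$ and $I_{j+1}$ let $m=2^j$. This is realized by $\sigma=x\min(|y|,1)$ and the continuous process $Y=m^{-1/2}1_{[0,\zeta)}$. The readings are $y_j=2^{-j}\int_{I_j}m\,dZ$. For $t$ between the right ends of $I_n$ and $I_{n+1}$,
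\begin{equation}\label{eig}
\log\lmax(t)\asymp n,\qquad\lmin(t)\ge cJ_n,\quad\text{where }J_n=\sum_{j<n}z_j .
\end{equation}
Indeed, by the argument of \eqref{slope}, an affine $f$ with $\int_0^tf^2m\le1$ has $|f'|\le2/\sqrt{J_n}$, and $|f|\le2^{-n}$ somewhere in $I_n$.

Take $p_j=j^{\gamma'-1}/2$ with $\gamma<\gamma'<1/2$, so that $\sum p_j^2<\infty$. Under $P_0$, let $\theta=0$ and draw the $z_j$ with the feedback probabilities $\pi_j$. Under $P_1$, draw them in advance as independent Bernoulli$(p_j)$ variables, and let $\theta(t)=t-\zeta$. Then $J_n\asymp n^{\gamma'}$ almost surely, so the event in (b) has $P_1$-probability one by \eqref{eig}.

Let $P^\circ$ be $P_1$ with $\theta$ replaced by $f^\circ=-\sum_j2^{-j}a_j(z)1_{I_j}$. On $I_j$ we have $|\theta-f^\circ|\le C8^{-j}$, and in the following gap $|\theta|\le C2^{-j}$. So $\int_0^\zeta(\theta-f^\circ)^2m\le C$. Hence $P_1$ and $P^\circ$ are equivalent as laws of $z$ and of the path before $\zeta$.

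Both the shift $f^\circ$ and the feedback involve only the readings. So $P^\circ$ and $P_0$ give the path the same conditional law given $(y,z)$. The finite-dimensional laws of $(y,z)$ under $P^\circ$ and $P_0$ are the weak limits of those under $Q_1$ and $Q_0$ as $n\to\infty$. By Lemma 3.4 and (A3), $\mathcal K(P^\circ,P_0)<\infty$. Thus $P_1\ll P_0$.

Suppose that an estimator had the property in (b). On the event in (b) its slope tends to $0$ almost surely under $P_0$, and hence under $P_1$. But under $P_1$ the true slope is $1$, a contradiction. \hfill$\Box$
\vsp
\NI{\bf Proof of (c):} Use the same construction with $\theta=0$ and $z_j=1_{\{y_j<0\}}$. Then $J_n\sim n/2$, and the first two assertions follow from \eqref{eig} and (a).

Take all integrals up to the end of $I_n$, and write $dM=m\,dZ$. The slope of the likelihood estimator is
$$\int(s-\bar s)\,dM\Big/\int(s-\bar s)^2m\,ds,$$
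where $\bar s$ is the mean of $s$ with weight $m$. Put $f(s)=s-\tau_n$, $a=\sum_{j<n}z_jv^j$ and $f^\circ=-\sum_{j<n}2^{-j}a_j1_{I_j}$. As before $\|f-f^\circ\|_m\le C$, and $\|f^\circ\|_m^2=|a|^2\le4n$. Therefore
$$\int(s-\bar s)^2m\,ds+(\bar s-\tau_n)^2\int m\,ds=\|f\|_m^2\le Cn .$$
Since $\int m\,ds\asymp4^n$, this gives $(\bar s-\tau_n)\int dM=O_P(\sqrt n)$.

The integral $\int(f-f^\circ)\,dM$ always coincides with one of $2^{n-1}$ centred Gaussian variables of bounded variance, one for each value of $(z_1,\dots,z_{n-1})$. So it is also $O_P(\sqrt n)$. Finally, with $v^0=0$,
$$\int f^\circ dM=-\langle a,y\rangle=\sum_{j<n}\max(-y_j,0)-\frac12\sum_{j<n}z_j\langle v^{j-1},y\rangle=\frac n{\sqrt{2\pi}}+O_P(\sqrt n).$$
For the last step write $z_j=\frac12+(z_j-\frac12)$. This splits the second sum into a centred Gaussian variable and a martingale, both of variance $O(n)$. Hence the estimated slope exceeds a positive constant with probability tending to one, while the true slope is zero. \hfill$\Box$

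\vsp
\centerline{\bf Appendix}
\vsp
The following standard results were used.
\vsp
\NI(A1) (Dambis, Dubins and Schwarz; see Revuz and Yor (1999), Theorem V.1.7.) If $M$ is a continuous local martingale with $M_0=0$, then $M_t=B(\langle M\rangle_t)$ for a standard Brownian motion $B$ on an extension of the probability space.
\vsp
\NI(A2) A polynomial $p$ of degree at most $k$ satisfies $\max_Bp^2\le(k+1)^2|B|^{-1}\int_Bp^2dt$ on every compact interval $B$. This follows by expanding $p$ in Legendre polynomials.
\vsp
\NI(A3) If $\Lambda=dQ_1/dQ_0$, then $E_{Q_1}(\log\Lambda)^-\le1$. Hence
$$Q_1(\Lambda>K)\le\frac{\mathcal K(Q_1,Q_0)+1}{\log K},\qquad K>1.$$
The divergence $\mathcal K$ is lower semicontinuous under weak convergence. On a countable product space it is the supremum of the divergences of the finite-dimensional marginals.
\vsp
\NI{\bf References:}
\begin{description}
\item Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026) Self-normalized martingales and uniform regret bounds for linear regression, arXiv:2605.01628.
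\item Davies, P.L. and Kovac, A. (2001) Local extremes, runs, strings and multiresolution, {\it Ann. Statist.}, {\bf 29}, 1-65.
\item Delattre, S. and Ga\"\i ffas, S. (2011) Nonparametric regression with martingale increment errors, {\it Stochastic Process. Appl.}, {\bf 121}, 2899-2924; arXiv:1010.6209.
\item Donoho, D.L. (1994) Statistical estimation and optimal recovery, {\it Ann. Statist.}, {\bf 22}, 238-270.
\item Heston, S. (1993) A closed-form solution for options with stochastic volatility with applications to bond and currency options, {\it Rev. Financ. Stud.}, {\bf 6}, 327-343.
\item Hull, J. and White, A. (1987) The pricing of options on assets with stochastic volatilities, {\it J. Finance}, {\bf 42}, 281-300.
\item Jin, T. (2026) Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets, arXiv:2609.15170.
\item Karandikar, R.L. (1995) On pathwise stochastic integration, {\it Stochastic Process. Appl.}, {\bf 57}, 11-18.
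\item Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M.J. (2021) Near-optimal inference in adaptive linear regression, arXiv:2107.02266.
\item Khlifa, M.B.H., Mishura, Y., Ralchenko, K., Shevchenko, G. and Zili, M. (2018) Stochastic differential equations with generalized stochastic volatility and statistical estimators, {\it Theory Probab. Math. Statist.}, {\bf 96}, 1-13.
\item Kutoyants, Y. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.
\item Lai, T.L. and Wei, C.Z. (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, {\it Ann. Statist.}, {\bf 10}, 154-166.
\item Lattimore, T. (2023) A lower bound for linear and kernel regression with adaptive covariates, {\it Proceedings of the 36th Conference on Learning Theory}.
\item Liptser, R.S. and Shiryaev, A.N. (2001) {\it Statistics of Random Processes II: Applications}, 2nd ed., Springer, Berlin.
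\item Prakasa Rao, B.L.S. (2024) Nonparametric estimation of linear multiplier for SDEs driven by generalized stochastic volatility, arXiv:2412.00005.
\item Revuz, D. and Yor, M. (1999) {\it Continuous Martingales and Brownian Motion}, 3rd ed., Springer, Berlin.
\item Spokoiny, V.G. (2000) Adaptive drift estimation for nonparametric diffusion model, {\it Ann. Statist.}, {\bf 28}, 815-836.
\end{description}
\end{document}
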